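# The Price of Quiescence in Distributed Online Prediction with Drift and Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much accuracy a distributed online prediction system must give up in order to stay quiet while its target is stable. Suppose that $k$ learners predict for $T$ rounds under squared loss and observe a common target in Gaussian noise. The target lies in an arbitrary compact, convex, symmetric model class and is constant on $S\ge2$ episodes with unknown boundaries. For every budget of at least order $kS\log(kT)$ point-to-point messages, we find the minimax regret up to factors polylogarithmic in $kT$. It is the regret under unrestricted communication plus a monitoring term, which depends on the class only through its minimax *testing* rate. The lower bound rests on a simulation lemma: in Gaussian noise, event-triggered messages are worth no more than a fixed sample that is larger by a factor $O(\log^2k)$. For the unit ball in $\mathbb R^n$ with unit noise and long episodes, sparse communication therefore allows a speed-up of $\min(k,\sqrt n)$ over isolated learners, up to logarithms. A larger speed-up takes a number of messages linear in $T$. The upper bound for the ball extends to smooth, strongly convex risks with bounded gradient covariance, and the $\sqrt n$ barrier extends to Gaussian linear regression.

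## 1 Introduction

We study $k$ learners that serve predictions on separate data streams with a common, occasionally changing distribution. Kamp et al. [2014] proposed that such learners synchronize only when a locally checkable condition fails. The system should then be quiescent in stable phases and still react quickly to drift. In their experiments the savings were largest on separable data and smaller on noisy data, and they asked for a theoretical account of when the approach is effective. Later work made the goal precise: a protocol should retain the loss bound of a serial learner, and its communication should be at most proportional to $k$ times that bound [Kamp et al., 2016, 2019].

Existing theory does not say what this goal costs when the data are both noisy and drifting. Regret bounds for mini-batch and federated methods use a prescribed communication schedule [Dekel et al., 2012, Ganguly and Aggarwal, 2022, Patel et al., 2023, Sahu et al., 2026]. Lower bounds for distributed experts and functional monitoring allow data-dependent messages, but concern worst-case streams [Kanade et al., 2012, Woodruff and Zhang, 2012]. Closest to our question is decentralized change detection with few transmissions [Fellouris and Moustakides, 2012, Banerjee and Veeravalli, 2014, Liu et al., 2016], which studies the delay in detecting one departure from a known distribution. Szabó et al. [2023] obtain minimax rates for a single distributed test with few bits per machine. To our knowledge, no previous result gives the minimax trade-off between tracking regret and messages for general model classes.

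We give this trade-off for squared loss, Gaussian noise, and every compact, convex, symmetric class, scaled to radius one. Let $\mathrm{est}(N)$ be the minimax squared error of estimating a model of the class from $N$ observations. Let $\mathrm{sep}(N)$ be the squared norm above which $N$ observations suffice to tell a model of the class from zero. With $S\ge2$ episodes and $C\gtrsim kS\log(kT)$ messages, the minimax regret is, up to factors polylogarithmic in $kT$,

$$
kS+kT\,\mathrm{est}\Big(\frac{kT}{S}\Big)+kS\sup_{1\le b\le T/S} b\;\mathrm{sep}\Big(b+\frac CT\,b^2\Big).\tag{1}
$$

The hidden factors do not depend on the class, the dimension or the noise level. The first two terms are the regret under unrestricted communication. The third is the price of quiescence.

The main difficulty is the lower bound (Sec. 3.1). Learners may inspect all their data and speak only when it is unusual, so a few messages, together with the silence of everybody else, depend on all $k$ streams. We show that such a run can nevertheless be simulated from a small sample. The matching protocol (Sec. 3.2) sends one vector per message and does not need to know $S$. Sec. 4 evaluates (1) for balls and smoothness classes and treats strongly convex risks and linear regression. It also shows that the goal stated above is unattainable for noisy linear regression, if loss bounds are read as regret bounds and constants must be uniform in the dimension.

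## 2 Preliminaries

This section fixes the prediction task and the cost model. It then introduces the two statistical quantities in (1).

### 2.1 Distributed Online Prediction under Drift

A **model class** is a compact convex set $\Theta\subset\mathbb R^n$ with $\Theta=-\Theta$ and $\max_{\theta\in\Theta}\|\theta\|=1$. In round $t\in[T]$, each **local learner** $l\in[k]$ chooses a model $w_{t,l}\in\mathbb R^n$. It then observes $z_{t,l}\sim\mathcal N(\theta_t,\sigma^2I)$ and suffers the loss $\|w_{t,l}-z_{t,l}\|^2$. The observations are independent and $\sigma>0$ is known.

The **targets** $\theta_1,\dots,\theta_T\in\Theta$ are fixed in advance and unknown. They are constant on each of at most $S\le T$ intervals, called **episodes**. The **regret** is the expected excess loss

$$
R=\mathbb E\sum_{t=1}^T\sum_{l=1}^k\|w_{t,l}-\theta_t\|^2 .
$$

After the observations of a round, the learners may exchange messages in any number of steps. Each **message** has one sender and one receiver. A **protocol** determines the actions of each learner from its own observations, the messages it has received, the time, and a shared random seed. Learner 1 serves as the **coordinator** when one is needed. This model includes static averaging and dynamic averaging with arbitrary local conditions and balancing rules.

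Following Kamp et al. [2014], we count messages. Our lower bounds allow messages of unlimited size, while our protocols send at most one vector of $\mathbb R^n$ per message. A protocol has **budget** $C$ if it sends at most $C$ messages in expectation for every admissible target sequence. The **minimax regret** $R^*(C)$ is the infimum of the worst-case regret over these protocols.

Throughout, $\tau=T/S$ and $\lambda=\log_2(2kT)$. The symbols $\tilde O$ and $\tilde\Theta$ hide only powers of $\lambda$. Constants are absolute unless stated otherwise.

### 2.2 Estimation and Testing Rates

For real $N>0$, an **observation of weight $N$** is a vector $Y\sim\mathcal N(\theta,\sigma^2I/N)$. For integer $N$ it is equivalent to $N$ ordinary observations, because their mean is sufficient. Estimators and tests may be randomized.

**Definition 1** *Let $Y$ have weight $N$. The **estimation rate** is*

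$$
\mathrm{est}(N)=\inf_{\hat\theta}\sup_{\theta\in\Theta}\mathbb E_\theta\|\hat\theta(Y)-\theta\|^2 .
$$

*The **testing rate** $\mathrm{sep}(N)$ is the infimum of all $\epsilon^2$ for which some test accepts with probability at least $3/4$ when $\theta=0$, and rejects with probability at least $3/4$ for every $\theta\in\Theta$ with $\|\theta\|^2>\epsilon^2$. The **monitoring cost** at message rate $\rho\ge0$ is*

$$
\mathrm{mon}(\rho)=\sup_{1\le b\le\tau}b\;\mathrm{sep}(b+\rho b^2).
$$

The two rates are classical [Donoho et al., 1990, Ingster and Suslina, 2003]. Both are positive, since $\Theta$ contains a segment through the origin. We need the following elementary properties.

**Lemma 2** *The functions $\mathrm{est}(N)$ and $\mathrm{sep}(N)$ are non-increasing, while $N\,\mathrm{est}(N)$ and $N\,\mathrm{sep}(N)$ are non-decreasing. Moreover, $\mathrm{sep}(N)\le16\,\mathrm{est}(N)$.*

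*Proof.* Adding noise lowers the weight of an observation, which gives the first claim. If $Y$ has weight $N$ and $a\ge1$, then $Y/\sqrt a$ has weight $aN$ and mean $\theta/\sqrt a\in\Theta$. Hence $\mathrm{est}(N)\le a\,\mathrm{est}(aN)$ and $\mathrm{sep}(N)\le a\,\mathrm{sep}(aN)$. Finally, given an estimator of risk at most $\eta$, reject when $\|\hat\theta\|>2\sqrt\eta$. By Markov's inequality this test is valid for $\epsilon^2=16\eta$. □

The next lemma is standard confidence amplification; see Hsu and Sabato [2016] for the estimator. Put $q=\lceil32\lambda\rceil$.

**Lemma 3** *For every weight $N$ there are a $\Theta$-valued estimator and a test such that, for every $\theta\in\Theta$, each of the following holds with probability at least $1-(2kT)^{-4}$:*

*(i) $\|\hat\theta-\theta\|^2\le72q\,\mathrm{est}(N)$;*

*(ii) the test accepts if $\theta=0$, and it rejects if $\|\theta\|^2>2q\,\mathrm{sep}(N)$.*

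*Proof.* Draw independent standard Gaussian vectors $V_1,\dots,V_q$ with average $\overline V$. The vectors $Y+\sigma\sqrt{q/N}(V_j-\overline V)$ are jointly Gaussian and uncorrelated, so they are independent observations of weight $N/q$. If a procedure succeeds on each with probability at least $3/4$, then by Hoeffding's inequality it succeeds on more than half of them, except with probability $e^{-q/8}\le(2kT)^{-4}$. A majority vote and Lm. 2 give (ii).

For (i), apply an estimator of risk at most $2\,\mathrm{est}(N/q)$ to each copy. Each estimate is within $a=\sqrt{8\,\mathrm{est}(N/q)}$ of $\theta$ with probability at least $3/4$. Select the estimate around which the smallest ball contains more than half of all estimates. If more than half are within $a$ of $\theta$, this ball has radius at most $2a$ and contains one of them. Its center is then within $3a$ of $\theta$. Project it onto $\Theta$ and apply Lm. 2. □

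## 3 The Cost of Monitoring

We first prove that no protocol improves on (1) by more than a factor $O(\log^2k)$. We then give a protocol that attains (1) up to logarithms.

### 3.1 Limits of Local Triggers

Let $k\ge2$, and consider a window of $b$ rounds with constant target $\theta$. Call the $b$ observations of one learner its **sample**. We want to simulate the protocol in this window without drawing most of the $k$ samples. For this we must predict which learners are likely to speak, even when these probabilities are as small as $1/k$ and $\theta$ is unknown.

Put $M=1+\lceil17\ln(k+1)\ln(200k)\rceil$. A **probe** is the mean $Y$ of $Mb$ independent observations. Let $K(Y,\cdot)$ be the conditional law of the first $b$ of them given $Y$. By sufficiency, $K$ does not depend on $\theta$. Drawing a probe $Y$ and then drawing from $K(Y,\cdot)$ produces a sample with exactly the right law.

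The next lemma shows that independent probes nearly agree on the probability of any fixed event, including a rare one. Its gradient estimate is a familiar property of Gaussian smoothing (see Bakry et al. [2014]).

**Lemma 4** *Let $A$ be a measurable set of samples and $G(y)=K(y,A)+1/k$. For every $\theta\in\mathbb R^n$, two independent probes $Y,Y'$ satisfy*

$$
\Pr\Big[\tfrac12\le G(Y)/G(Y')\le2\Big]\ge1-\frac1{100k}.
$$

*Proof.* Let $s=\sigma/\sqrt{Mb}$. Given $Y=y$, the mean of the sample is distributed as $y+s\sqrt{M-1}\,V$, where $V$ is standard Gaussian. The deviations of the sample from its mean are independent of that mean and of $Y$. Therefore

$$
G(y)=\mathbb E\,F\big(y+s\sqrt{M-1}\,V\big)
$$

for a measurable function $F$ with values in $[1/k,1+1/k]$. Differentiating the Gaussian density gives

$$
\nabla\ln G(y)=\frac{\mathbb E_Q V}{s\sqrt{M-1}},
$$

where $Q$ has density $F(y+s\sqrt{M-1}\,V)/G(y)\le k+1$ with respect to the law of $V$. For a unit vector $v$ and $a>0$, Jensen's inequality yields

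$$
a\,\mathbb E_Q\langle v,V\rangle\le\ln\mathbb E_Qe^{a\langle v,V\rangle}\le\ln(k+1)+a^2/2 .
$$

Optimizing over $a$ and $v$ gives $\|\mathbb E_QV\|^2\le2\ln(k+1)$.

Write $Y=\theta+s\xi$ and $Y'=\theta+s\xi'$. Then $\ln G(Y)-\ln G(Y')$ has mean zero, and it is an $L$-Lipschitz function of the standard Gaussian vector $(\xi,\xi')$ with $L^2=4\ln(k+1)/(M-1)$. Such a function exceeds $u$ in absolute value with probability at most $2e^{-u^2/(2L^2)}$ [Boucheron et al., 2013, Thm. 5.6]. For $u=\ln2$ and our choice of $M$, this is at most $1/(100k)$. □

A single pilot probe thus provides upper bounds on the speaking probabilities of all learners. We use these bounds for thinning, in the manner of Lewis and Shedler [1979].

**Lemma 5 (Simulation)** *Fix a protocol, its seed, its state at the start of the window, a learner $l^*$, and an integer $m\ge1$. Define the **outcome** of the window to be "busy" if more than $m$ messages are sent in it, and the sequence of models of $l^*$ in the window otherwise. There is a procedure that does not depend on $\theta$, uses $O(mb\log^2k)$ observations from $\mathcal N(\theta,\sigma^2I)$, and reproduces the law of the outcome up to total variation distance $1/50$ for every $\theta\in\mathbb R^n$.*

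*Proof.* Let $A_l$ be the set of samples on which learner $l$ would send a message in the window if it received none. Let $Z_l$ be its sample, and put $J=\{l:Z_l\in A_l\}$. In the actual run, every member of $J$ sends or receives a message. So $|J|>2m$ implies that the window is busy. A learner outside $J$ sends nothing until it has received a message.

We generate the true run as follows. Take independent probes $Y_0,\dots,Y_k$ and independent uniform variables $U_1,\dots,U_k\in[0,1]$. Put $p_l=K(Y_l,A_l)$. Draw $Z_l$ from $K(Y_l,\cdot)$, conditioned on $A_l$ if $U_l<p_l$ and on its complement otherwise. The samples are then independent with the correct law, and $J=\{l:U_l<p_l\}$.

The simulator evaluates this construction lazily, paying $Mb$ fresh observations for each probe that it opens. It opens $Y_0$, draws all $U_l$, and calls $l$ a *candidate* if

$$
U_l<\hat p_l:=2\big(K(Y_0,A_l)+1/k\big).
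$$

If there are more than $2\cdot10^5m$ candidates, it outputs "busy". Otherwise it opens the probes of the candidates and of $l^*$, draws their samples, and runs these learners, treating all others as silent. When a message is addressed to a learner whose probe is unopened, it opens that probe, draws the sample, and includes the learner in the run. It outputs "busy" as soon as message $m+1$ is sent. If that never happens, it outputs the models of $l^*$. It opens $O(m)$ probes in total.

By Lm. 4 and a union bound, with probability at least $99/100$ we have

$$
p_l\le\hat p_l\le4p_l+4/k\qquad\text{for all }l\in[k].\tag{2}
$$

Condition on probes that satisfy (2). Every member of $J$ is now a candidate. Hence the output can differ from the true outcome only if there are more than $2\cdot10^5m$ candidates while $|J|\le2m$.

Let $\mu=\sum_lp_l$. The variable $|J|$ has mean $\mu$ and variance at most $\mu$. If $\mu\ge400m$, Chebyshev's inequality gives $\Pr[|J|\le2m]\le4/\mu\le1/100$. If $\mu<400m$, the expected number of candidates is at most $4\mu+4\le2000m$, and there are too many with probability at most $1/100$. The total probability of a wrong output is therefore at most $1/50$. □

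A protocol that is usually quiet, but reacts quickly to every change, would by Lm. 5 give a test that needs few observations. This leads to the lower bound.

**Theorem 6** *For every model class, $k\ge2$, $2\le S\le T$ and $C\ge0$,*

$$
R^*(C)=\Omega\Big(kS+kT\,\mathrm{est}(k\tau)+\frac{kS\,\mathrm{mon}(C/T)}{\log^2k}\Big).
$$

*Proof.* Fix a protocol with budget $C$. For each term we construct a deterministic target sequence from left to right. Rounds left over at the end repeat the last target.

For the first two terms, use $S$ episodes of length $h=\lfloor\tau\rfloor$, and suppose that the earlier episodes are fixed. Let $v\in\Theta$ be a unit vector. Since $\|w-v\|^2+\|w+v\|^2\ge2$, one of the targets $\pm v$ causes regret at least $k$ in the first round of the next episode. This gives the first term. For the second, the model of a uniformly random learner in a uniformly random round of the episode is a randomized estimator based on $kh$ observations. Some target therefore causes regret at least $kh\,\mathrm{est}(kh)/2\ge k\tau\,\mathrm{est}(k\tau)/4$ in the episode.

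For the third term, put $\rho=C/T$ and fix an integer $1\le b\le\tau$. Form $P=\lfloor S/2\rfloor$ consecutive *phases*, each consisting of

$$
W=\Big\lfloor\frac T{Pb}\Big\rfloor\ge\frac T{2Pb}
$$

windows of length $b$. Let $m=1+\lfloor40\rho b\rfloor$, let $N=O(mb\log^2k)$ be the number of observations in Lm. 5, and put $\epsilon^2=\mathrm{sep}(N)/2$. Suppose that the earlier phases are fixed. Consider the run in which the target is zero throughout the next phase, and take the first of the following cases that applies.

*Case 1: the expected number of messages in the phase exceeds $2C/P$.* Keep the zero target.

*Case 2: the regret in the phase is at least $kb\epsilon^2/40$.* Keep the zero target.

*Case 3: neither holds.* We build a test for an unknown $\theta$ from $N$ observations. Choose a window of the phase, a round $t$ in it, and a learner $l^*$, all uniformly at random. Run the protocol up to that window on self-generated data, using the fixed earlier targets and then zero. Simulate the window with target $\theta$ by Lm. 5. Reject if the outcome is "busy" or if $\|w_{t,l^*}\|>\epsilon/2$. In what follows we use only that the simulation error is at most $1/25$.

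Suppose that $\theta=0$. The expected number of messages in the chosen window is at most $2C/(PW)\le4\rho b$, so the window is busy with probability at most $1/10$. Also $\mathbb E\|w_{t,l^*}\|^2\le\epsilon^2/40$, so $\|w_{t,l^*}\|>\epsilon/2$ has probability at most $1/10$. The test thus rejects with probability at most $1/5+1/25<1/4$.

Because $\epsilon^2<\mathrm{sep}(N)$, there must be a $\theta\in\Theta$ with $\|\theta\|>\epsilon$ that the test accepts with probability greater than $1/4$. Hence there is a window such that, if the target switches from zero to $\theta$ at its start, the true run satisfies $\|w_{t,l^*}\|\le\epsilon/2$ with probability at least $1/4-1/25>1/5$. Make this switch and keep $\theta$ until the phase ends. The regret in that window is at least $kb\epsilon^2/20$.

The final sequence has at most $2P\le S$ episodes. Later choices do not affect earlier phases, so the budget allows Case 1 for at most $P/2$ phases. Every other phase contributes regret at least $kb\epsilon^2/40$. Since $N=O((b+\rho b^2)\log^2k)$, Lm. 2 gives

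$$
R=\Omega\big(kS\,b\,\mathrm{sep}(b+\rho b^2)/\log^2k\big).
$$

Rounding a real $b\in[1,\tau]$ down loses at most a factor of two, so we may take the supremum over $b$. □

### 3.2 A Matching Protocol

The proof suggests how to spend a message rate $\rho$: a window of length $b$ should be checked with the data of about $1+\rho b$ learners. We combine this allocation with the reference vector of Kamp et al. [2014]. We also use restarts and tests at several time scales, which are established tools in non-stationary learning and change detection [Auer et al., 2019, Wei and Luo, 2021, Chen et al., 2022].

Alarms divide time into **epochs**. Each epoch is divided into consecutive **blocks** $i=0,1,\dots$ of length $2^i$, the last of which may be cut short. For each power of two $b\le2^{i-1}$, block $i$ is divided into consecutive **windows** of length $b$. Such a window is checked by the first

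$$
m_b=\min(k,\,1+\lfloor\rho b\rfloor)
$$

learners. If $\rho b<1$, the coordinator checks it alone and the check needs no message. Alg. 1 gives the details.

**Algorithm 1** Averaging with Multi-Scale Polling

```
Initialization, and after every alarm:
  start a new epoch with all local models equal to 0

Round t at node l:
  predict with the current model and observe z(t,l)
  for each window that ends now, of length b:
    if l ≤ m_b, report the local mean over the window
  if a block ends now, report the local mean over the block

At coordinator after round t:
  for each window that ends now:
    z ← average of the m_b reported window means
    apply the test of Lm. 3 to (z − r)/2
  if some test rejects, send an alarm to all nodes
  else if block i ends now:
    reference vector r ← average of the k block means
    w ← estimator of Lm. 3 applied to r, with weight k·2^i
    send w to all nodes as their new model
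```

In block $i\ge1$, the vectors $z$ and $r$ come from disjoint rounds. For a fixed start of the epoch, $(z-r)/2$ is therefore Gaussian with weight

$$
4\Big(\frac1{m_bb}+\frac1{k2^{i-1}}\Big)^{-1}\ge m_bb ,
$$

and the test is run with this weight. The means of $z$ and $r$ are averages of targets. By convexity and symmetry, the means of $r$ and $(z-r)/2$ lie in $\Theta$, even if the target has changed.

**Theorem 7** *For every model class, $k\ge1$, $\rho\ge0$ and $1\le S\le T$, Alg. 1 sends at most $\lambda\rho T+O(\lambda kS)$ messages in expectation and has regret*

$$
O(\lambda^3)\cdot\big(kS+kT\,\mathrm{est}(k\tau)+kS\,\mathrm{mon}(\rho)\big).
$$

*Proof.* Each possible starting round of an epoch determines at most $2T$ windows and $T$ blocks. Consider the corresponding calls to Lm. 3, whether or not they are executed. By a union bound, all of them succeed except with probability $(kT)^{-2}$. The excess loss and the number of messages are always $O(kT)$, so failure adds only $O(1)$ to their expectations. Assume from now on that all calls succeed.

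If the target is constant during an epoch, every tested vector has mean zero and no alarm occurs. So there are at most $S$ epochs and at most $S\lambda$ blocks. Alarms and block ends cost $O(\lambda kS)$ messages. For each of at most $\lambda$ lengths $b$, at most $T/b$ windows are completed, and each costs at most $\rho b$ messages. This proves the message bound.

Call a non-empty intersection of a block and an episode a **segment**. There are at most $2S\lambda$ segments. The first round of each costs at most $4k$.

Consider a round $t$ in block $i$ that has $u\ge1$ predecessors in its segment. Let $b$ be the largest power of two with $2b-1\le u$. Then $u/4<b\le2^{i-1}$, and the $u$ preceding rounds contain a complete window of length $b$. This window had target $\theta_t$ and raised no alarm. Let $\bar\theta$ be the average target of block $i-1$, and let $w$ be the current model. Lm. 3 gives

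$$
\|\theta_t-\bar\theta\|^2\le8q\,\mathrm{sep}(m_bb),\qquad\|w-\bar\theta\|^2\le72q\,\mathrm{est}(k2^{i-1}).
$$

We have $2^{i-1}>u/2$ and $m_bb\ge\min(ku,\,u+\rho u^2)/32$. By Lm. 2,

$$
\begin{aligned}
\|w-\theta_t\|^2&\le O(\lambda)\big(\mathrm{est}(ku)+\mathrm{sep}(u+\rho u^2)\big)\\
&\le O(\lambda)\big(\tau\,\mathrm{est}(k\tau)+\mathrm{mon}(\rho)\big)\Big(\frac1u+\frac1\tau\Big).
\end{aligned}
$$

For $u\le\tau$, the last step uses the monotonicity of $N\,\mathrm{est}(N)$ and the definition of $\mathrm{mon}$. For $u>\tau$, it uses that both rates are non-increasing. Over all rounds, the terms $1/u$ sum to at most $2S\lambda^2$ and the terms $1/\tau$ to at most $S$. Multiplying by $k$ completes the proof. □

Together, the two bounds determine the minimax regret.

**Theorem 8** *There is an absolute constant $c$ with the following property. For every model class, $\sigma>0$, $k\ge2$, $2\le S\le T$ and $C\ge c\lambda kS$, the quantity $\Psi$ in (1) satisfies*

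$$
\Omega\big(\Psi/\log^2k\big)\le R^*(C)\le O\big(\lambda^4\Psi\big).
$$

*Proof.* The lower bound is Thm. 6. For the upper bound, run Alg. 1 with $\rho=C/(2\lambda T)$. For large enough $c$ it has budget $C$, and Lm. 2 gives $\mathrm{mon}(\rho)\le2\lambda\,\mathrm{mon}(C/T)$. □

The same proofs identify the two natural baselines. With unrestricted communication we may take $\rho=k$. Then $\mathrm{mon}(\rho)\le16\tau\,\mathrm{est}(k\tau)$, and the minimax regret is $\tilde\Theta(kS+kT\,\mathrm{est}(k\tau))$. Without communication it is $\tilde\Theta(kS+kT\,\mathrm{est}(\tau))$. Here the upper bound is Thm. 7 for each learner alone, and the lower bound is the first part of the proof of Thm. 6 with $h$ observations in place of $kh$.

## 4 Consequences and Extensions

We now evaluate Thm. 8 for two standard classes. We then move from the Gaussian location model to general strongly convex risks and to regression with scalar labels.

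### 4.1 Balls and Smoothness Classes

For the unit ball of $\mathbb R^n$ it is known that $\mathrm{est}(N)\asymp\min(1,\sigma^2n/N)$ and $\mathrm{sep}(N)\asymp\min(1,\sigma^2\sqrt n/N)$ [Donoho et al., 1990, Baraud, 2002].

**Corollary 9** *Let $\Theta$ be the unit ball and $\nu=\sigma^2\sqrt n$. Under the conditions of Thm. 8,*

$$
R^*(C)=\tilde\Theta\Big(kS+\min(kT,\,S\sigma^2n)+kS\min\big(\tau,\ \nu,\ \sqrt{\nu T/C}\big)\Big).
$$

*Proof.* Put $\rho=C/T$ and $b^*=\min(\tau,\nu,\sqrt{\nu/\rho})$. Up to constants, $b\,\mathrm{sep}(b+\rho b^2)$ equals $\min(b,\nu/(1+\rho b))$. This is at most $b^*$ for every $b\le\tau$. If $b^*\ge1$, it is at least $b^*/2$ at $b=b^*$. If $b^*<1$, the monitoring term is absorbed by $kS$. □

Take $\sigma=1$ and $\tau\ge n$. Up to logarithms, we obtain the following regimes.

| Messages | Minimax regret | Speed-up over isolated learners |
|---|---|---|
| none | $kSn$ | $1$ |
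| $c\lambda kS\le C\le T/\sqrt n$ | $S(n+k\sqrt n)$ | $\min(k,\sqrt n)$ |
| unrestricted | $S(n+k)$ | $\min(k,n)$ |

For $k\le\sqrt n$, the serial regret $\tilde O(Sn)$ is attained with $O(\lambda kS)$ messages. Beyond this point the cost becomes linear in $T$. Indeed, suppose that a protocol has worst-case regret at most $aSn$, and that $k$ exceeds a sufficiently large constant times $a\sqrt n\log^2k$. Then Thm. 6 forces

$$
C=\Omega\Big(\frac{Tk^2}{a^2n^{3/2}\log^4k}\Big),
$$

even if there is only one change. Conversely, for $\sqrt n\le k\le n$, a budget of $\tilde O(Tk^2/n^{3/2})$ suffices for regret $\tilde O(Sn)$.

Our second example is the Sobolev ellipsoid $\{\theta:\sum_jj^{2\alpha}\theta_j^2\le1\}$, the sequence form of a kernel class with polynomially decaying spectrum. For $\sigma=1$ and $N\ge1$, its rates are $\mathrm{est}(N)=O(N^{-2\alpha/(2\alpha+1)})$ and $\mathrm{sep}(N)=O(N^{-4\alpha/(4\alpha+1)})$. They are tight when $n\ge N^{1/(2\alpha+1)}$ and $n\ge N^{2/(4\alpha+1)}$, respectively [Donoho et al., 1990, Baraud, 2002].

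**Corollary 10** *For this class, let $\sigma=1$, $\alpha\ge1/4$, $n\ge kT$ and $C\le T$. Under the conditions of Thm. 8, and with constants depending on $\alpha$,*

$$
R^*(C)=\tilde\Theta\Big(S\,(kT/S)^{1/(2\alpha+1)}+kS\,(T/C)^{1/(4\alpha+1)}\Big).
$$

*Proof.* Put $\rho=C/T$. The function $b\max(b,\rho b^2)^{-4\alpha/(4\alpha+1)}$ increases up to $b=1/\rho\in[1,\tau]$. It does not increase afterwards, because $\alpha\ge1/4$. Hence $\mathrm{mon}(\rho)\asymp\rho^{-1/(4\alpha+1)}$, and the monitoring term absorbs $kS$. □

Comparing the two terms shows that $\tilde O(kS)$ messages retain the serial regret once $\tau\ge k^{4\alpha-1/(2\alpha)}$. So for these classes, unlike the ball, sufficiently long episodes make quiescence free up to logarithms.

### 4.2 Smooth and Strongly Convex Risks

The upper bound of Cor. 9 does not need Gaussian data. Let the examples of round $t$ be drawn independently from a distribution $\mathcal D_t$ that is constant on each of at most $S$ episodes. Let $f$ be a known loss, and put $F_t(w)=\mathbb E_{z\sim\mathcal D_t}f(w,z)$. For known $\kappa\ge1$ and $\sigma$, assume:

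1. $F_t$ is $1$-strongly convex on $\mathbb R^n$, its gradient is $\kappa$-Lipschitz, and its minimizer $\theta_t$ lies in the unit ball.
2. For $\|w\|\le1$, the gradient $\nabla f(w,z)$ has mean $\nabla F_t(w)$ and covariance at most $\sigma^2I$.

The regret is now $\mathbb E\sum_{t,l}(F_t(w_{t,l})-F_t(\theta_t))$. We test the current model by an inner product of two independent gradient averages, a device from high-dimensional testing [Chen and Qin, 2010].

**Theorem 11** *Under these assumptions, for every $k\ge1$ and $\rho\ge0$ there is a protocol that does not use $S$, sends $\tilde O(kS+\rho T)$ messages in expectation, and has regret*

$$
\tilde O\Big(kS+S\sigma^2n+kS\min\big(\nu,\sqrt{\nu/\rho}\big)\Big),\qquad\nu=\sigma^2\sqrt n .
$$

*The constants depend only on $\kappa$.*

*Proof.* We keep the schedule of Alg. 1 and replace its estimator and its test. Below, $c_\kappa$ is a sufficiently large constant.

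*Estimator.* Split the $N=k2^{i-1}$ examples of block $i-1$ into $qH$ batches of size $N'=\lfloor N/(qH)\rfloor$, where $H=\lceil\kappa\ln(2kT)\rceil$. Perform $q$ runs of $H$ mini-batch gradient steps, each run starting at zero. Use step size $1/\kappa$ and project onto the unit ball. This costs $O(k\lambda^2)$ messages.

Suppose that the block has a single risk $F$ with minimizer $\theta$. An exact gradient step multiplies $\|w-\theta\|^2$ by at most $1-1/\kappa$, and the noise adds at most $\sigma^2n/(\kappa^2N')$ in expectation. Each run thus ends with expected squared error at most $1/(2kT)+\sigma^2n/N'$. Select one result $w$ as in the proof of Lm. 3. Except with probability $(2kT)^{-4}$,

$$
\|\nabla F(w)\|^2\le a_i:=c_\kappa\lambda^2\,\frac{1+\sigma^2n}{k2^i}.
$$

If $N'=0$, the choice $w=0$ satisfies the same bound.

*Test.* Split the $m_bb$ examples used for a window into $2q$ batches of size $N''=\lfloor m_bb/(2q)\rfloor$. Pair the batches. Let $\hat\gamma$ be the median, over the pairs, of the inner product of their two average gradients at the current model $w$. Each reporting learner sends at most $2q$ vectors.

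Suppose that the window has a single risk $F$, and put $\gamma=\|\nabla F(w)\|^2$. The model $w$ depends only on the preceding block. Given $w$, each inner product has mean $\gamma$ and variance at most $2\gamma\sigma^2/N''+(\nu/N'')^2$. Its standard deviation is therefore at most $\gamma/4+3\nu/N''$. By the inequalities of Chebyshev and Hoeffding, except with probability $(2kT)^{-4}$,

$$
|\hat\gamma-\gamma|\le\gamma/2+a'_b,\qquad a'_b:=c_\kappa\lambda\,\frac{1+\nu}{m_bb}.
$$

If $N''=0$, the choice $\hat\gamma=0$ satisfies this bound, because $\gamma\le4\kappa^2$. In block $i$, raise an alarm when $\hat\gamma>2a_i+a'_b$.

*Analysis.* As in Thm. 7, we may assume that all potential calls on data from a single episode succeed. An epoch without a change then raises no alarm. So there are at most $S$ epochs, which gives the message bound.

A window that lies in one episode and raises no alarm certifies $\gamma\le4a_i+4a'_b$. The excess risk is at most $\gamma/2$ by strong convexity, and it is always at most $2\kappa$. For a round with $u\ge1$ predecessors in its segment, choose the window as in Thm. 7. The excess risk is then at most

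$$
O(\lambda^2)\Big(\frac{1+\sigma^2n/k}u+\min\Big(1,\frac\nu{u+\rho u^2}\Big)\Big)\le\frac{O(\lambda^2)}u\Big(1+\frac{\sigma^2n}k+\min\big(\nu,\sqrt{\nu/\rho}\big)\Big).
$$

Summing over $u$, the at most $2S\lambda$ segments and the $k$ learners proves the claim. □

The loss $\frac12\|w-z\|^2$ with Gaussian data satisfies both assumptions. By Cor. 9, the minimum of this bound and the trivial bound $O(kT)$ is therefore optimal up to logarithms over this family of problems, for $k,S\ge2$.

### 4.3 Linear Regression

Finally, consider linear models with scalar labels. Let $x\sim\mathcal N(0,I_n)$ and $y=\langle\theta_t,x\rangle+\xi$, where $\|\theta_t\|\le1$ and $\xi\sim\mathcal N(0,1)$ is independent of $x$. For the loss $\frac12(y-\langle w,x\rangle)^2$, the excess risk is $\frac12\|w-\theta_t\|^2$.

The assumptions of Sec. 4.2 hold with $\kappa=1$ and $\sigma^2=13$. Thm. 11 thus gives regret $\tilde O(S(n+k\sqrt n))$ with $\tilde O(kS)$ messages, and regret $\tilde O(S(n+k))$ with unrestricted communication. The term $kS\sqrt n$ cannot be avoided here either.

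**Theorem 12** *Let $k,S\ge2$ and $b=\max(n,\lceil2\ln(100k)\rceil)$. If $b\le T/S$ and $C\le T/b$, then every protocol with budget $C$ for this regression problem has worst-case regret $\Omega(kS\sqrt n/\log^2k)$.*

*Proof.* Consider a window of length $b$, and draw the input matrices $X_1,\dots,X_k\in\mathbb R^{b\times n}$ in advance. A standard Gaussian matrix satisfies $\Pr[\|X_l\|>\sqrt b+\sqrt n+u]\le e^{-u^2/2}$ [Davidson and Szarek, 2001]. Hence $\|X_l\|^2\le9b$ for all $l$, except with probability $ke^{-b/2}\le1/100$.

On this event, let $\overline Z_l$ be the mean of $9b$ observations from $\mathcal N(\theta,I)$. Given the inputs, the labels of learner $l$ have the same law as

$$
X_l\overline Z_l+\zeta_l,\qquad\zeta_l\sim\mathcal N\big(0,\ I-X_lX_l^\top/(9b)\big).
$$

Draw the $\zeta_l$ in advance as well. Each learner's behavior in the window is now a function of its incoming messages and a private sample of $9b$ Gaussian observations. This is all that the proof of Lm. 5 uses. So the outcome can be simulated from $O(mb\log^2k)$ such observations, with error at most $1/50+1/100<1/25$.

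The phase construction of Thm. 6 now applies with this $b$, the unit ball and $\sigma=1$. Since $Cb/T\le1$ and $b\ge n$, it gives regret $\Omega(kS\,b\,\mathrm{sep}(2b)/\log^2k)=\Omega(kS\sqrt n/\log^2k)$. □

Let $L$ be the loss bound of a serial learner on $kT$ examples. Kamp et al. [2016, 2019] call a protocol *consistent* if its loss bound is $O(L)$, and *adaptive* if its communication is $O(kL)$. They allow loss bounds to be regret bounds. We use this reading, since the raw loss in a noisy problem is linear in $kT$ for every method.

Take $k=n$, $S=2$ and $T=2n^4$. Thm. 11 for a single learner gives $L=\tilde O(n)$, and $k$ learners with unrestricted communication also achieve $\tilde O(n)$. An adaptive protocol may send only $\tilde O(n^2)$ messages, which is less than $T/b$ for large $n$. By Thm. 12 its regret is $\Omega(n^{3/2}/\log^2n)$. So no protocol for linear regression under drift is both consistent and adaptive with constants uniform in $n$ and $k$. This remains true if both requirements are relaxed by polylogarithmic factors.

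## 5 Conclusion

For Gaussian observations, squared loss and piecewise constant targets, we determined the trade-off between regret and messages for every compact, convex, symmetric model class. The result holds up to logarithms, for budgets of at least order $kS\log(kT)$. Learning a new target takes only $\tilde O(k)$ messages. The remaining communication goes into noticing that the target has changed, and the testing rate of the class governs that cost. Quiescence is affordable when testing is sufficiently easier than estimation. Otherwise, no choice of local conditions avoids the loss.

The simulation lemma uses Gaussian noise and cannot hold for arbitrary distributions: in a separable problem, one rare mistake at any node can prove that the target has changed. A characterization that covers both situations remains open. So do the exact logarithmic factors, gradual drift, non-convex classes, and efficient computation of the tests for a general class.
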